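\documentclass[manuscript,nonacm]{acmart}
\usepackage{amsmath,booktabs}

\newcommand{\Pp}{\mathcal P}
\newcommand{\Bval}{\mathrm{Bval}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\mec}{\mathrm{mec}}
\newcommand{\sts}{\mathrm{st}}
\newcommand{\one}[1]{\mathbf 1[#1]}

\begin{document}

\title{The Price of Time Consistency for Omega-Regular Reward Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $\omega$-regular reward machine asks an agent to satisfy a B\"uchi condition with maximal probability and, subject to this, to maximise a discounted reward.
However, a strategy that is near-optimal at the start may be far from optimal later on.
This paper determines the price of staying near-optimal throughout the run.
We give the agent a budget of tolerances, to be spent in any order, whose $N$ largest entries sum to $\Phi(N)$.
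The number of accepting transitions that it can guarantee in $T$ steps then has exactly the order of the $r$-fold iterate $\Phi(\Phi(\cdots\Phi(T)))$, for a rank $r$ that is computable in polynomial time.
We also prove a dichotomy for $\omega$-regular specifications: either one machine has rank $0$ on all MDPs, or there are MDPs with $O(d)$ states on which every machine has rank at least $d$.
In the second case, the usual uniform-PAC bound of $O(\eta^{-2})$ mistakes of size $\eta$ leaves only $O(T^{2^{-d}})$ accepting transitions, and a bound of $O(\eta^{-1})$ forces waiting times that grow as a tower of $d$ exponentials.
\end{abstract}

\maketitle

\section{Introduction}
Reinforcement learning (RL) agents often receive two kinds of instruction: a logical requirement on their infinite behaviour, and a reward signal that ranks the ways of meeting it.
Hahn et al.~\cite{ORM} combine the two in \emph{$\omega$-regular reward machines} ($\omega$-RMs), which are nondeterministic B\"uchi automata with rewards on their transitions.
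The agent first maximises the probability of acceptance, and then the expected discounted reward.
They show that this optimum need not be attained, but can be approached.
Their agent pursues the reward for a while, avoiding actions that lower the probability of acceptance, and then turns to the B\"uchi condition for good.

This guarantee refers to time zero, from where the second phase is discounted away.
This paper asks how far the guarantee can be extended to later times.
It can always be extended, but acceptance then becomes rare, and we determine exactly how rare.

\subsection{Temptation in RL}
One use proposed for $\omega$-RMs is the \emph{Ulysses contract}, by which an agent protects a long-term plan against its own future choices~\cite{ORM}.
We measure the strain on such a contract by the \emph{temptation} at time $t$: the discounted reward, counted from time $t$, that the agent could gain by changing its plan without lowering the probability of acceptance.

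The standard performance measure for discounted RL counts the steps at which this loss exceeds $\eta$~\cite{Kakade}; we call them \emph{$\eta$-mistakes}.
Learners typically make about $\eta^{-2}$ of them~\cite{LH}, and a \emph{uniform-PAC} bound limits their number for all $\eta$ at once~\cite{Dann}.
A B\"uchi condition forces mistakes even when there is nothing to learn.

\begin{example}[The Ladder]
\label{ex:ladder}
A robot must inspect the top of a ladder with rungs $0,\dots,d$ infinitely often, and is paid $1$ for each step that it spends on rung $0$.
The action \emph{rest} returns it to rung $0$.
From a rung $s<d$, the action \emph{climb} leads to rung $s+1$ or rung $0$, each with probability $1/2$.
With discount factor $\lambda$, each attempt to climb loses $\lambda/2$.

The strategy from~\cite{ORM} eventually climbs at every opportunity, and so makes mistakes of constant size forever.
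If the robot instead climbs with probability $t^{-1/2}$ at time $t$, it makes $O(\eta^{-2})$ mistakes of size $\eta$, but for $d\geq3$ it reaches the top only finitely often.
It does better by climbing with probability about $j^{-1/2}$ on its $j$-th visit to a rung.
Then $N$ visits to one rung yield about $\sqrt N$ visits to the next.
We show that this loss of a square root per rung cannot be avoided by any strategy, or by any redesign of the automaton.
Table~\ref{tab:ladder} lists the resulting rates.
\end{example}

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
Guarantee on the rewards & Optimal number of inspections in $T$ steps\\
\midrule
temptation at most $\varepsilon$ at every step & $\Theta(\varepsilon^dT)$\\
$O(\eta^{-k})$ $\eta$-mistakes, $k>1$ & $\Theta\big(T^{(1-1/k)^d}\big)$\\
$O(\eta^{-1})$ $\eta$-mistakes & $\Theta(\log\cdots\log T)$, with $d$ logarithms\\
$O(\eta^{-k})$ $\eta$-mistakes, $k<1$ & finite\\
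\bottomrule
\end{tabular}
\caption{Optimal rates on the ladder of height $d\geq1$ (Corollary~\ref{cor:ladder}).}
\label{tab:ladder}
\end{table}

For other specifications, the design of the automaton makes all the difference.

\begin{example}[A Contract That Works]
An agent chooses a letter $a$ or $b$ at each step, is paid $1$ for each $a$, and must eventually choose only $b$.
Under a deterministic monitor, one more $a$ is always harmless, so the temptation never fades.
A nondeterministic automaton lets the agent announce that it will never choose $a$ again.
After this announcement, $a$ would lose the B\"uchi objective, and the temptation is zero.
\end{example}

\subsection{Contributions}
We associate a \emph{rank} with every product of an MDP and an $\omega$-RM.
For every bound on the mistakes, the rank determines the optimal rate of acceptance up to a constant factor (Theorem~\ref{thm:main}).
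The impossibility holds for all randomised, history-dependent strategies with full knowledge of the MDP.

We then classify all $\omega$-regular specifications.
Nondeterminism removes the price exactly for the persistence (co-B\"uchi) properties.
For every other specification, there are MDPs on which the rank is at least linear in the number of states, even if the automaton is tailored to the MDP (Theorem~\ref{thm:dichotomy}).
Without nondeterminism, vanishing temptation can be guaranteed exactly for the recurrence (deterministic B\"uchi) properties (Theorem~\ref{thm:unbound}).

\subsection{Related Work}
Besides~\cite{ORM}, the closest work is by Bozkurt et al.~\cite{BWP}.
They obtain near-optimal stationary strategies by mixing a greedy strategy with uniformly random safe actions.
This keeps the temptation in the product below any fixed $\varepsilon$, but they do not study vanishing temptation or the rate of acceptance.
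Savas et al.~\cite{Savas} give near-optimal stationary strategies under reachability constraints.
Gan and Mandal~\cite{GM} bound discounted costs after every history, without a liveness requirement.
Promises about the future are modelled explicitly in~\cite{ODP}.

Our tools owe much to the theory of simulated annealing, where nested families of cycles determine the admissible cooling schedules~\cite{Hajek,Tsitsiklis}.
In particular, the idea of balancing weighted flows across a cut is due to Connors and Kumar~\cite{CK}, with a pathwise version by Borkar~\cite{Borkar}.
These works concern uncontrolled chains whose small probabilities are prescribed by the clock.
Here the agent controls the chain and decides when to spend its tolerances, which is why compositions of $\Phi$ appear in place of powers of a cooling parameter.
Randomising according to visit counts is a known exploration technique~\cite{Singh}, and the ladder is a variant of the reset chains used in exploration lower bounds~\cite{KS}.

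\section{Preliminaries}

\subsection{Markov Decision Processes}
We consider finite Markov decision processes (MDPs) with states $Q$, initial state $q_0$, actions $A$ and transition function $P$.
A \emph{move} at $q$ is a pair $x=(q,a)$ with $a$ enabled at $q$; every state has a move.
An \emph{edge} of $x$ is a pair $(x,q')$ with $P(x)(q')>0$.
A strategy maps histories to distributions over moves.
We write $q_t$ and $x_t$ for the state and move at time $t$, and $h_t$ for the history that ends in $q_t$.
For a set $Y$ of moves, $N_Y(T)$ is the number of times $t<T$ with $x_t\in Y$.

Let $\sts(Y)$ be the set of states at which $Y$ has a move.
The set $Y$ is \emph{closed} if all its edges lead into $\sts(Y)$.
An \emph{end-component} is a non-empty, closed, strongly connected set of moves.
We write $\mec(Y)$ for the union of the end-components contained in $Y$; the maximal ones are its \emph{components}.
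A \emph{bottom component} of a closed set $Y$ consists of the moves of $Y$ in a bottom strongly connected component of its graph.
It is an end-component.

A closed set $C$ with $q_0\in\sts(C)$ \emph{wins} a set $J$ of moves if a move of $J\cap C$ is reachable along $C$ from every state of $\sts(C)$.
Equivalently, every bottom component of $C$ meets $J$.
Whether some subset of $Y$ wins $J$ is an almost-sure B\"uchi problem.
It can be decided, and $\mec(Y)$ computed, in polynomial time~\cite{BK}.

\subsection{Omega-Regular Reward Machines}
An $\omega$-RM reads the label of the current MDP state, and the agent chooses the next machine state together with its action.
The \emph{product} of the MDP and the machine is an MDP $\Pp=(Q,q_0,A,P,\rho,F)$ with a reward function $\rho$ on edges and a set $F$ of accepting edges.
A run is accepting if it uses $F$ infinitely often.
We fix a discount factor $\lambda\in(0,1)$.

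Let $B(q)$ be the maximal probability of acceptance from $q$.
A strategy that attains it is \emph{B\"uchi-optimal}; such strategies exist~\cite{BK}.
The value $\Bval(q)$ is the supremum of the expected discounted reward over the B\"uchi-optimal strategies from $q$.
We distinguish the following moves.
\begin{itemize}
\item A move $x$ at $q$ is \emph{safe} if $\sum_{q'}P(x)(q')B(q')=B(q)$.
A strategy is safe if it almost surely plays only safe moves.
\item A safe move at $q$ is \emph{good} if it has an accepting edge or $B(q)=0$.
\end{itemize}

\begin{lemma}
\label{lem:optimal}
A strategy is B\"uchi-optimal if, and only if, it is safe and almost surely plays good moves infinitely often.
\end{lemma}
\begin{proof}
The process $B(q_t)$ is a bounded supermartingale with finitely many values, so it is almost surely eventually equal to some $B_\infty$.
The probability of acceptance given $h_t$ is at most $B(q_t)$.
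By L\'evy's zero--one law, $B_\infty=1$ on almost all accepting runs.
Hence $\Pr(\text{accept})\leq\mathbb E B_\infty\leq B(q_0)$.
The second inequality is tight exactly for safe strategies.
The first is tight exactly if almost all rejecting runs reach the set $\{B=0\}$, which cannot be left.
Finally, a move that is played infinitely often almost surely uses each of its edges infinitely often.
\end{proof}

From now on we discard the unsafe moves and the states that thereby become unreachable.
We write $X$ for the set of remaining moves, $H\subseteq X$ for the good ones, and $n$ for the number of remaining states.
By~\cite[Section~3.1]{ORM}, $\Bval$ is the ordinary optimal discounted value of this smaller MDP, because any safe strategy can be followed for arbitrarily long before switching to a B\"uchi-optimal one.
Thus every move $x\in X$ at $q$ has
\[
\gap(x)=\Bval(q)-\sum_{q'}P(x)(q')\big(\rho(x,q')+\lambda\Bval(q')\big)\geq0 .
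\]
A move is \emph{greedy} if its gap is zero, and \emph{costly} otherwise.
Every state has a greedy move.
Let $\Delta$ and $\bar\Delta$ be the least and the greatest positive gap, or $1$ if there is no costly move.

\subsection{Random Sums}
For non-negative random sequences, $U\lesssim V$ means that, almost surely,
\[
U(T)\leq c\,V(T)+K\qquad\text{for all }T,
\]
where $c\geq1$ depends only on $\Pp$ and $\lambda$, and $K\geq0$ is a finite random variable.
We say that $U\lesssim V$ \emph{on an event} if this holds for almost all runs in the event.
The first part of the next lemma is a standard form of the conditional Borel--Cantelli lemma (cf.~\cite{DF}).

\begin{lemma}
\label{lem:sums}
The following hold under every strategy.
\begin{enumerate}
\item If $z_t\in[0,1]$ is a function of $h_{t+1}$ and $\mu_t=\mathbb E[z_t\mid h_t]$, then $\sum_{t<T}z_t\lesssim\sum_{t<T}\mu_t\lesssim\sum_{t<T}z_t$.
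\item Let $Z\subseteq Q$ and $1\geq g(0)\geq g(1)\geq\dots\geq0$.
The sums of $g(t)$ over the steps $t<T$ that enter $Z$ and over those that leave $Z$ differ by at most $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $z\in[0,1]$ we have $e^z\leq1+2z$ and $e^{-z}\leq1-z/2$.
Hence $\exp\sum_{t<T}(z_t-2\mu_t)$ and $\exp\sum_{t<T}(\mu_t/2-z_t)$ are non-negative supermartingales, and so are almost surely bounded.
For (2), entries and exits alternate, so the difference is an alternating sum with non-increasing terms.
\end{proof}

By (1), on runs that avoid $\{B=0\}$, the number $N_H(T)$ of good moves has the same order as the number of accepting transitions.
We use it to measure the rate of acceptance.

\section{Time-Consistent Strategies}
Let $\val_\sigma(h_t)$ be the expected discounted reward of a strategy $\sigma$ given $h_t$, with discounting restarted at time $t$.

\begin{definition}[Temptation and Budget]
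Let $\sigma$ be a safe strategy.
\begin{itemize}
\item The \emph{temptation} at time $t$ is $\tau_t=\Bval(q_t)-\val_\sigma(h_t)$.
\item A \emph{budget} is a sequence $\varepsilon_0\geq\varepsilon_1\geq\cdots$ of positive reals.
A run \emph{keeps} the budget if, for every $j\geq0$, at most $j$ of its steps have $\tau_t>\varepsilon_j$.
\item The \emph{sum function} of the budget is $\Phi(y)=\int_0^y\varepsilon_{\lfloor z\rfloor}\,dz$.
We write $\Phi^i$ for its $i$-fold iterate, with $\Phi^0(y)=y$.
\end{itemize}
\end{definition}

Telescoping the definition of the gap gives
\begin{equation}
\label{eq:tau}
\tau_t=\sum_{j\geq0}\lambda^j\,\mathbb E[\gap(x_{t+j})\mid h_t]\ \geq\ \Delta\cdot\Pr(x_t\text{ is costly}\mid h_t).
\end{equation}
On a run that keeps the budget, the temptations of any $N$ steps, sorted in decreasing order, are bounded by $\varepsilon_0,\dots,\varepsilon_{N-1}$.
Their sum is therefore at most $\Phi(N)$.
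As $\Phi$ is concave and $\Phi(0)=0$, we also have
\begin{equation}
\label{eq:concave}
\Phi(cy+K)\leq c\,\Phi(y)+\Phi(K)\qquad\text{for }c\geq1\text{ and }y,K\geq0 .
\end{equation}

An agent that is rarely allowed a costly move can only rely on such a move at a state to which it can keep returning.
This suggests the following construction.

\begin{definition}[Layers and Rank]
Let $E_{-1}=\emptyset$. For $i\geq0$,
\begin{itemize}
\item $Y_i$ consists of all greedy moves and all moves at states in $\sts(E_{i-1})$, and
\item $E_i=\mec(Y_i)$ is the $i$-th \emph{layer}.
\end{itemize}
The \emph{rank} of $\Pp$ is the least $r\geq0$ such that some subset of $Y_n$ wins $H\cap E_r$.
\end{definition}

On the ladder, $E_i$ consists of resting on the rungs up to $i$ and climbing on the rungs below $i$.
The only good move is resting on rung $d$, so the rank is $d$.

\begin{lemma}
\label{lem:rank}
If $D\subseteq Y_n$ is an end-component, then $Y_n$ contains all moves at the states of $D$.
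Moreover, $Y_n$ wins $H\cap E_n$.
Hence the rank is at most $n$, and for rational inputs it is computable in polynomial time.
\end{lemma}
\begin{proof}
By induction, $Y_i$ and $E_i$ increase with $i$.
They are constant from the first $i$ with $\sts(E_i)=\sts(E_{i-1})$, and there is such an $i\leq n$.
Thus $\sts(D)\subseteq\sts(E_n)=\sts(E_{n-1})$, which proves the first claim.

The set $Y_n$ has a move at every state, so it is closed.
Each bottom component $D$ of $Y_n$ lies in $E_n$ and, by the first claim, contains all safe moves at its states.
A B\"uchi-optimal strategy started in $D$ therefore stays in $D$, and $D$ contains a good move by Lemma~\ref{lem:optimal}.

The safe and the greedy moves are found by linear programming~\cite{ORM}.
It remains to solve $O(n)$ end-component and almost-sure B\"uchi problems.
\end{proof}

\begin{theorem}[Optimal Rate of Acceptance]
\label{thm:main}
Let $\Pp$ have rank $r$, and consider a budget with $\varepsilon_0<\Delta$ and sum function $\Phi$.
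\begin{enumerate}
\item Every B\"uchi-optimal strategy that almost surely keeps the budget has $N_H(T)\lesssim\Phi^r(T)$ on an event of positive probability.
\item If $\Phi$ is unbounded, then some B\"uchi-optimal strategy keeps the budget on every run and has $\Phi^r(T)\lesssim N_H(T)$.
\end{enumerate}
\end{theorem}

The multiplicative constants do not depend on the budget.
If $r\geq1$, it follows that a B\"uchi-optimal strategy can keep the budget exactly if $\sum_j\varepsilon_j=\infty$.

\subsection{Impossibility: One Application of $\Phi$ per Layer}
We first show that, up to a constant factor, a run cannot play outside the end-components of $Y$ more often than it plays outside $Y$.

\begin{lemma}
\label{lem:leak}
For every $Y\subseteq X$ and every safe strategy, $N_{X\setminus\mec(Y)}\lesssim N_{X\setminus Y}$.
\end{lemma}
\begin{proof}
We use induction on $|Y|$.
If every edge of $Y$ lies on a cycle of $Y$, then $Y=\mec(Y)$.
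Otherwise, some move $x\in Y$ at a state $q$ has an edge $(x,q')$ such that the set $Z$ of states reachable from $q'$ along $Y$ does not contain $q$.
Every use of this edge enters $Z$, and every step that leaves $Z$ plays a move outside $Y$.
So the edge is used at most $1+N_{X\setminus Y}(T)$ times before time $T$.

Given $h_t$, the probabilities of playing $x$ and of using the edge differ by the constant factor $P(x)(q')$.
Lemma~\ref{lem:sums}(1) yields $N_{\{x\}}\lesssim N_{X\setminus Y}$.
For $Y'=Y\setminus\{x\}$ we thus have $N_{X\setminus Y'}\lesssim N_{X\setminus Y}$.
As $x$ lies in no end-component inside $Y$, we have $\mec(Y')=\mec(Y)$, and the induction hypothesis applies.
\end{proof}

\begin{proposition}
\label{prop:layers}
For every safe strategy, every budget and $0\leq i\leq n$, we have
$N_{X\setminus E_{i-1}}(T)\lesssim\Phi^i(T)$
on the event that the run keeps the budget.
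\end{proposition}
\begin{proof}
For $i=0$ both sides equal $T$.
A move outside $Y_i$ is costly, and its state is not in $\sts(E_{i-1})$.
Lemma~\ref{lem:leak}, Lemma~\ref{lem:sums}(1) and \eqref{eq:tau} give
\[
N_{X\setminus E_i}(T)\ \lesssim\ N_{X\setminus Y_i}(T)\ \lesssim\ \sum_{t<T}\tau_t\,\one{q_t\notin\sts(E_{i-1})}.
\]
The last sum involves at most $N_{X\setminus E_{i-1}}(T)$ steps.
If the run keeps the budget, it is therefore at most $\Phi(N_{X\setminus E_{i-1}}(T))$.
The claim for $i+1$ now follows from the claim for $i$ and \eqref{eq:concave}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
The case $r=0$ is trivial, so let $r\geq1$ and let $\sigma$ be such a strategy.
Suppose that $\sigma$ almost surely plays $H\cap E_{r-1}$ infinitely often.
Let $C$ be the set of moves in $Y_n$ that $\sigma$ plays with positive probability.
After every history of positive probability we have $\tau_t\leq\varepsilon_0<\Delta$, so by \eqref{eq:tau} some greedy move has positive probability.
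Hence $C$ has a move at every state that $\sigma$ can visit.
In particular, $C$ is closed and $q_0\in\sts(C)$.

Let $D$ be a bottom component of $C$.
By Lemma~\ref{lem:rank}, every move that $\sigma$ can play at a state of $D$ lies in $Y_n$, hence in $C$, and hence in $D$.
So $\sigma$ enters $D$ with positive probability and then stays in it, and $D$ must meet $H\cap E_{r-1}$.
Thus $C$ wins $H\cap E_{r-1}$, contrary to the definition of the rank.

With positive probability, therefore, all but finitely many of the good moves played lie outside $E_{r-1}$.
Proposition~\ref{prop:layers} bounds their number.
\end{proof}

\subsection{Achievability: Graded Strategies}
The matching strategy lingers in the low layers and rises to higher ones with small probabilities.
The \emph{level} $\ell(x)$ of a move is the least $i<n$ with $x\in E_i$, and the level $\ell(q)$ of a state is the least $i<n$ with $q\in\sts(E_i)$.
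If there is no such $i$, the level is $n$.
For an edge $(x,q')$ from $q$, both $\ell(q)$ and $\ell(q')$ are at most $\ell(x)$.
We call $x$ \emph{flat} if $\ell(x)=\ell(q)$.
A flat move in $Y_n$ is greedy: if its level is $i$, it lies in $Y_i$, while $q\notin\sts(E_{i-1})$.

An \emph{arena of height $k\leq n$} is a closed set $C\subseteq Y_n$ of moves of level at most $k$ that contains, for each $i<k$, every component of $E_i$ with which it shares a state.
Every state $q$ of an arena has a flat move in it.
Indeed, if $\ell(q)<k$, the component of $E_{\ell(q)}$ through $q$ provides one, and if $\ell(q)=k$, all moves of $C$ at $q$ are flat.

\begin{definition}[Graded Strategy]
For $0\leq j\leq n$, let $p_j(t)\in(0,1]$ be a function of $h_t$ that is non-increasing in $t$ along every run.
The \emph{graded strategy} on an arena $C$ plays each move $x\in C$ at $q_t$ with probability proportional to
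\[
\prod_{\ell(q_t)\leq j<\ell(x)}p_j(t).
\]
\end{definition}

Flat moves have weight $1$, so the normalising factor lies between $1$ and $|A|$.

\begin{lemma}
\label{lem:graded}
Let $C$ be an arena of height $k$ all of whose bottom components meet $J$.
If the graded strategy on $C$ is followed from some history ending in $\sts(C)$, then
\[
\sum_{t<T}\ \prod_{j<k}p_j(t)\ \lesssim\ N_J(T).
\]
\end{lemma}
\begin{proof}
The initial history only affects the additive constant, so we start all sums at its end.
For $0\leq i\leq k$, let $g_i(t)=\prod_{i\leq j<k}p_j(t)$.
These weights are non-increasing in $t$ and non-decreasing in $i$.
For a state $q$ and an edge $e=(x,q')$ of $C$, put
\[
M_q(T)=\sum_{t<T}g_{\ell(q)}(t)\,\one{q_t=q},\qquad
M_e(T)=\sum_{t<T}g_{\ell(x)}(t)\,\one{(x_t,q_{t+1})=e}.
\]
If $e$ starts at $q$, the conditional mean of the $t$-th term of $M_e$ is the $t$-th term of $M_q$, multiplied by $P(x)(q')$ and divided by the normalising factor.
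By Lemma~\ref{lem:sums}(1),
\begin{equation}
\label{eq:edge}
M_q\lesssim M_e\lesssim M_q\qquad\text{for every edge $e$ of $C$ from $q$.}
\end{equation}

Let $Z\subseteq\sts(C)$ be a set that some edge of $C$ leaves.
Give each edge the level of its move, and let $i$ be the least level of an edge of $C$ that enters or leaves $Z$.
We claim that some edge $e$ of level $i$ leaves $Z$.
This is clear if $i=k$.
If $i<k$, the crossing edge lies in a component of $E_i$.
This component is contained in $C$, is strongly connected, and has states on both sides.
It thus has an edge that leaves $Z$, whose level is $i$ by minimality.

Every edge $e'$ that enters $Z$ has level at least $i$, and hence weight at least $g_i$.
Lemma~\ref{lem:sums}(2), applied to $g_i$, gives $M_e\leq1+\sum_{e'}M_{e'}$.
Together with \eqref{eq:edge}, we obtain
\begin{equation}
\label{eq:cut}
\min_{q\in Z}M_q(T)\leq c\max_{q\in\sts(C)\setminus Z}M_q(T)+K\qquad\text{for all }T.
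\end{equation}
There are finitely many sets $Z$, so we can use the same $c$ and $K$ for all of them.

Now fix $T$ and sort the states of $C$ by decreasing $M_q(T)$.
The first value is at least $\frac1n\sum_{t<T}g_0(t)$.
Let $Z^*$ be the shortest non-empty prefix of this list that no edge of $C$ leaves.
Applying \eqref{eq:cut} to each shorter non-empty prefix gives
\[
\frac1n\sum_{t<T}g_0(t)\leq c^n\big(M_q(T)+nK\big)\qquad\text{for all }q\in Z^*.
\]
The set $Z^*$ contains the states of a bottom component, and hence the state $q$ of a move in $J\cap C$.
For an edge $e$ of this move we have $M_e(T)\leq N_J(T)$.
As there are finitely many edges, \eqref{eq:edge} completes the proof.
\end{proof}

It remains to choose the probabilities $p_j(t)$.
To show that they stay large enough, we use the impossibility result itself.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Let $\nu_j(t)$ be the number of times $t'\leq t$ with $\ell(q_{t'})\geq j$, and put
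\[
p_j(t)=\kappa\,\varepsilon_{(n+1)\nu_j(t)},\qquad \kappa=\frac{(1-\lambda)^2}{|A|\,\bar\Delta}.
\]
These numbers lie in $(0,1]$, and are non-increasing in $t$ and non-decreasing in $j$.
Call a strategy \emph{cautious} if it plays only moves in $Y_n$, and plays a non-flat move at time $t$ with probability at most $|A|\,p_{\ell(q_t)}(t)$.
Graded strategies are cautious.
We proceed in three steps.

\smallskip\noindent\emph{(i) A cautious strategy keeps the budget on every run.}
Let $\ell(q_t)=i$.
As long as only flat moves are played from time $t$ on, the level stays at most $i$, so the next move is non-flat with probability at most $|A|\,p_i(t)$.
Flat moves are greedy.
Given $h_t$, the move $x_{t+j}$ is therefore costly with probability at most $(j+1)|A|\,p_i(t)$.
By \eqref{eq:tau},
\[
\tau_t\leq\bar\Delta\,|A|\,p_i(t)\sum_{j\geq0}(j+1)\lambda^j=\varepsilon_{(n+1)\nu_i(t)}.
\]
So $\tau_t>\varepsilon_j$ implies $\nu_i(t)<j/(n+1)$.
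At the steps of level $i$, the counter $\nu_i$ takes distinct positive values.
Each of the $n+1$ levels thus contributes at most $j/(n+1)$ steps with $\tau_t>\varepsilon_j$.

\smallskip\noindent\emph{(ii) Under a cautious strategy, $\Phi^k(T)\lesssim\sum_{t<T}\prod_{j<k}p_j(t)$ for all $k\leq n$.}
By (i) and Proposition~\ref{prop:layers}, we have $\nu_j(t)\leq1+N_{X\setminus E_{j-1}}(t)\lesssim\Phi^j(t)$.
Since $\Phi^j(t)\to\infty$, there are a constant $c\geq1$, depending only on $\Pp$ and $\lambda$, and an almost surely finite time $t_0$ such that
\[
(n+1)\nu_j(t)\leq c\,\Phi^j(t)\qquad\text{for all }t\geq t_0\text{ and }j\leq n.
\]
Let $\Psi(y)=\Phi(cy)$.
Its iterates are concave and increasing, and $\Psi^j\geq\Phi^j$.
We bound an increment of $\Psi^k$ by its right derivative and apply the chain rule.
For $t\geq t_0$, this gives
\[
\Psi^k(t+1)-\Psi^k(t)\ \leq\ \prod_{j<k}c\,\varepsilon_{\lfloor c\Psi^j(t)\rfloor}\ \leq\ \prod_{j<k}c\,\varepsilon_{(n+1)\nu_j(t)}\ =\ (c/\kappa)^k\prod_{j<k}p_j(t).
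\]
Summing over $t$ proves (ii).

\smallskip\noindent\emph{(iii) The strategy.}
Take a maximal set $C\subseteq Y_n$ that wins $H\cap E_r$.
Adding an end-component that shares a state with $C$ preserves winning, so $C$ is an arena of height $n$.
By Lemma~\ref{lem:graded} and (ii), the graded strategy on $C$ has $\Phi^n(T)\lesssim N_{H\cap E_r}(T)$.
In particular, it almost surely plays a move of $H\cap E_r$.

Our strategy follows it until the first such move $x$ has been played.
It then follows the graded strategy on the component $D$ of $E_r$ that contains $x$, without resetting the counters.
This strategy is cautious, so it keeps the budget.
The set $D$ is an arena of height $r$, is its own bottom component, and contains the good move $x$.
Lemma~\ref{lem:graded}, applied to each of the countably many histories at which the switch can occur, and (ii) give $\Phi^r(T)\lesssim N_H(T)$.
Hence $N_H(T)\to\infty$ almost surely, and the strategy is B\"uchi-optimal by Lemma~\ref{lem:optimal}.
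\end{proof}

For $r=0$, this strategy eventually plays only greedy moves.
Its temptation is then zero, and it plays good moves at a linear rate.

\begin{corollary}
\label{cor:ladder}
On the ladder of height $d\geq1$, under any strategy, almost every run that meets a guarantee in Table~\ref{tab:ladder} has at most the stated order of inspections.
The rates in the first three rows (for $\varepsilon<\lambda/2$) are attained almost surely by strategies that meet the guarantee on every run.
\end{corollary}
\begin{proof}
All moves are safe, $\Delta=\lambda/2$, the rank is $d$, and the only good move lies outside $E_{d-1}$.
The first row is the constant budget, with $\Phi(y)=\varepsilon y$.
A run with at most $b\eta^{-k}$ $\eta$-mistakes for all $\eta>0$ keeps the budget $\varepsilon_j=(2b/(j+1))^{1/k}$.
Conversely, a run that keeps the budget $\varepsilon_j=b'(j+1)^{-1/k}$ has at most $(b'/\eta)^k$ $\eta$-mistakes.
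For these budgets, $\Phi(y)$ is $\Theta(y^{1-1/k})$ if $k>1$, is $\Theta(\log y)$ if $k=1$, and is bounded if $k<1$.
Now apply Proposition~\ref{prop:layers} and Theorem~\ref{thm:main}(2).
\end{proof}

A learning algorithm run on a fixed MDP is a strategy.
The corollary therefore also limits every learner, on the event that its uniform-PAC bound holds.

\section{Ulysses Contracts}
The rank is a property of the product.
We now fix an $\omega$-regular language $L$ and ask whether a well-chosen automaton for $L$ can keep the rank small.

An \emph{environment} is a labelled MDP with rewards and a discount factor.
Its product with a B\"uchi automaton inherits the rewards, so the automaton can restrict the agent's options but cannot alter its preferences.
We allow the automaton to read the state of the environment, rather than just its label.
When the rewards depend only on this state, as they do in our examples, the automaton can pay them itself and becomes an $\omega$-RM.
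The automaton is \emph{adequate} for $L$ in the environment if
\begin{itemize}
\item every state sequence that it accepts is labelled by a word in $L$, and
\item $B(q_0)$ equals the maximal probability of $L$ in the environment.
\end{itemize}
Every $\omega$-regular language has an automaton that is adequate in all environments~\cite{GFM}.

Following~\cite{MP}, $L$ is a \emph{recurrence} language if a deterministic B\"uchi automaton recognises it, and a \emph{persistence} language if its complement is a recurrence language.
We use Landweber's theorem in the following form.

\begin{lemma}[Landweber~\cite{Landweber}]
\label{lem:words}
If an $\omega$-regular language $L$ is not a recurrence language, there are non-empty words $u,v,w$ with $|v|=|w|$ such that a word $uz_1z_2\cdots$ with all $z_i\in\{v,w\}$ is in $L$ exactly if $z_i=w$ for finitely many $i$.
\end{lemma}
\begin{proof}
By~\cite{Landweber}, a deterministic Muller automaton for $L$ has a reachable accepting loop that is contained in a rejecting loop.
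Let $u$ lead to a state of the smaller loop.
Let $v$ and $w$ return to this state after visiting exactly the states of the smaller and the larger loop, respectively.
Replace them by powers of equal length.
\end{proof}

A B\"uchi automaton is \emph{weak} if, within each strongly connected component, either all transitions are accepting or none is.

\begin{lemma}
\label{lem:weak}
Every product with a weak automaton has rank $0$.
\end{lemma}
\begin{proof}
Let $D$ be a bottom component of $Y_n$.
By Lemma~\ref{lem:rank}, it contains all safe moves at its states, and one of them is good.
If a state of $D$ has $B=0$, then all its states do.
Otherwise $D$ has an accepting edge, and by weakness all its edges are accepting.
In both cases $D\subseteq H$.
The greedy moves of $D$ form a closed set, whose bottom components lie in $E_0$.
So $Y_n$ wins $H\cap E_0$.
\end{proof}

\begin{theorem}[Dichotomy]
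\label{thm:dichotomy}
Let $L$ be an $\omega$-regular language.
\begin{enumerate}
\item If $L$ is a persistence language, then one B\"uchi automaton for $L$ is adequate in every environment, and all its products have rank $0$.
\item Otherwise, for all $d\geq1$ and $\lambda\in(0,1)$, there is an environment with $O(d)$ states, probabilities in $\{0,\frac12,1\}$ and rewards in $\{0,1\}$, in which $L$ can be satisfied almost surely, and whose product with \emph{every} adequate automaton has rank at least $d$.
In each such product, for every safe strategy and every budget, $N_H(T)\lesssim\Phi^d(T)$ on the event that the run keeps the budget.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) We use the usual limit-deterministic construction.
Take two copies of a deterministic co-B\"uchi automaton for $L$.
The first copy has no accepting transitions, and each of its transitions may also lead to the corresponding state of the second copy.
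In the second copy, the transitions that must occur only finitely often are redirected to a rejecting sink, and all others are accepting.
This automaton is weak and recognises $L$.
In the product with the co-B\"uchi automaton, the maximal probability of $L$ is that of reaching an end-component without rejecting transitions~\cite[Chapter~10]{BK}.
The agent can move to the second copy on arrival and then stay in this end-component, so the automaton is adequate.
Lemma~\ref{lem:weak} applies.

(2) Apply Lemma~\ref{lem:words} to the complement of $L$.
Then $uz_1z_2\cdots$ is in $L$ exactly if $z_i=w$ infinitely often.
We replace each rung of the ladder by a path of $|v|$ states.
The rungs below $d$ spell $v$, rung $d$ spells $w$, and an initial path that spells $u$ leads to rung $0$.
The actions rest and climb are available at the last state of a rung, as in Example~\ref{ex:ladder}, and lead to first states.
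The reward is $1$ on leaving the first state of rung $0$, and $0$ elsewhere.
Climbing whenever possible satisfies $L$ almost surely.

Consider the product with an adequate automaton.
Since $B(q_0)=1$, all remaining states have $B=1$, and a move is safe exactly if all its successors have $B=1$.
For a fixed choice of the next automaton state, the successor of resting is one of the successors of climbing.
Hence, \emph{whenever climbing is safe, so is resting}.
From every remaining state, the agent can therefore rest forever using safe moves, and this is optimal for the reward in the environment alone.
So $\Bval$ equals the unconstrained discounted value of the environment.
The value of the first state of rung $0$ exceeds that of the first state of any other rung by $1$, so every safe climb has gap $\lambda/2$.

We show by induction that $E_i$ has no state on a rung above $i$.
This is trivial for $i=-1$.
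If it holds for $i-1$, then $Y_i$ contains no climb from a rung $s\geq i$, because climbs are costly.
Every cycle through rung $s+1$ uses a climb from rung $s$, and the claim for $i$ follows.

In particular, $E_{d-1}$ avoids rung $d$.
If it had an accepting edge, a path to this edge followed by a repeated cycle through it in $E_{d-1}$ would give an accepted sequence with finitely many blocks $w$.
This contradicts adequacy.
So $H\cap E_{d-1}=\emptyset$, the rank is at least $d$, and Proposition~\ref{prop:layers} bounds $N_H$.
\end{proof}

For a fixed automaton, Lemma~\ref{lem:rank} bounds the rank linearly in the size of the environment, so the order of the bound in (2) is optimal.
The theorem shows that the limits in Table~\ref{tab:ladder} apply to every specification outside the persistence class, whichever adequate automaton is used.

Finally, we consider an agent that cannot bind itself.
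Its \emph{unbound temptation} $\tau^L_t$ is defined in the environment alone.
It is the supremum of the discounted rewards of the continuations of $h_t$ that maximise the conditional probability of $L$, minus $\val_\sigma(h_t)$.

\begin{theorem}[No Contract]
\label{thm:unbound}
An $\omega$-regular language $L$ is a recurrence language if, and only if, every environment has a strategy that maximises the probability of $L$ and has $\tau^L_t\to0$ almost surely.
If $L$ is not a recurrence language, there are a deterministic environment and a constant $\eta>0$ such that every strategy that maximises the probability of $L$ has $\liminf_t\tau^L_t\geq\eta$ almost surely.
\end{theorem}
\begin{proof}
Let $L$ be a recurrence language.
In the product with a deterministic B\"uchi automaton for $L$, histories and strategies correspond to those of the environment, and $\tau^L_t=\tau_t$.
Apply Theorem~\ref{thm:main}(2) with $\varepsilon_j=\Delta/(j+2)$.

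Otherwise, take $u,v,w$ from Lemma~\ref{lem:words}, and let $\eta=\lambda^{|v|}$.
The environment spells $u$ and then repeatedly lets the agent choose between two paths that spell $v$ and $w$.
It pays $1$ on leaving the first state of the path for $w$.
At any time after $u$, the continuation that chooses $w$ once and then $v$ forever satisfies $L$ surely and earns at least $\eta$.

A strategy $\sigma$ that maximises the probability of $L$ satisfies it almost surely, and so almost surely receives finitely many rewards.
Let $\Omega_s$ be the event that no reward is paid from time $s$ on.
By L\'evy's zero--one law, $\Pr(\Omega_s\mid h_t)\to1$ almost surely on $\Omega_s$, and hence $\val_\sigma(h_t)\to0$ there.
The union of the events $\Omega_s$ has probability $1$, which proves the claim.
\end{proof}

A language that lies in both classes has a deterministic weak automaton~\cite{MS}, to which Lemma~\ref{lem:weak} applies.
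This completes Table~\ref{tab:classes}.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Class & Example & Deterministic monitor & Best B\"uchi automaton\\
\midrule
recurrence and persistence & $\mathsf F\,a$ & rank $0$ & rank $0$\\
persistence only & $\mathsf{FG}\,a$ & lasting temptation & rank $0$\\
recurrence only & $\mathsf{GF}\,a$ & linear rank & linear rank\\
neither & $\mathsf{GF}\,a\wedge\mathsf{FG}\,b$ & lasting temptation & linear rank\\
\bottomrule
\end{tabular}
\caption{The worst case over all environments. The rank is measured against the number of environment states.}
\label{tab:classes}
\end{table}

\section{Conclusion}
The near-optimality guarantee for $\omega$-regular reward machines can be extended from the first step to the whole run, and the temptation can even be made to vanish.
The price is one application of the budget's sum function for each layer that separates greedy behaviour from acceptance.
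Nondeterminism acts as a Ulysses contract that removes this price for persistence properties, and for no others.
Our lower bound uses the fact that a machine observes states but not actions, so that it cannot tell a failed attempt from no attempt.
How large an MDP-independent machine must be to reduce the rank when actions are observable remains open.

\end{document}
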